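# List Decoding for Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study maximization of a monotone submodular function on $n$ elements through an oracle that may be wrong on most sets. Each set receives its true value independently with a fixed probability $p>0$. All other answers are fixed by an adversary who knows the function and the honest sets, but not the coins of the algorithm. Under a cardinality constraint, or a matroid constraint of rank at least $\ln n$, we compute in polynomial time a list of feasible sets that contains a $(1-1/e-\epsilon)$-approximation with probability $1-\epsilon$, for any fixed $\epsilon>0$. The list has polynomial size, which is necessary in general when $p\le 1/2$. If every element is worth a sufficiently small constant fraction of the optimum, its size depends only on $p$ and $\epsilon$. As $p\to0$, the ratio $1-1/e$ is optimal for lists of polynomial size even with unlimited queries.

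## 1 Introduction

Hassidim and Singer [HS18] asked how far an observed function can be from a submodular function $f$ while still allowing us to maximize $f$. The known answers depend on who chooses the errors.

- **Independent noise.** Suppose each value is multiplied by an i.i.d. light-tailed variable, and repeated queries return the same answer. Then $1-1/e-\epsilon$ is achievable under cardinality constraints $k\ge2$ [HS17, HS18], and for matroids of rank $\Omega(\log^2 n)$ [BCF+25].
- **Small adversarial errors.** Arbitrary errors of relative size $O(\epsilon/r)$ can be tolerated, where $r$ is the rank of the constraint [HoS16, Agg26].
- **Larger adversarial errors.** If an adversary may perturb every value, even a vanishing relative error rules out a constant approximation with polynomially many queries [HoS16, HS17].

These positive results need all errors to be either random or tiny. We show that it suffices for a *small random fraction of the answers to be correct*. The others, say 99% of them, may be unbounded, biased and coordinated. In particular, they may agree with other submodular functions that look more convincing than $f$.

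Since $f$ cannot be identified in this regime, the algorithm outputs a list of solutions, as in list-decodable learning [BBV08, CSV17]. One trusted evaluation per entry then finds the best of them.

### 1.1 Our Contribution

- **Optimal approximation from any constant fraction of honest answers.** For cardinality constraints, and for matroids of rank at least $\ln n$, a list of polynomial size containing a $(1-1/e-\epsilon)$-approximation can be found in polynomial time. We know of no earlier guarantee that tolerates a constant fraction of arbitrary answers.
- **Lists of constant size.** Under the same constraints, if every element is worth a sufficiently small constant fraction of the optimum, the size of the list is independent of $n$ and of the rank.
- **A threshold at one half.** For $p>1/2$, and rank above a constant, one set suffices under these constraints. For $p\le1/2$, any constant approximation can require a list of size $n^{\Omega(1/p)}$.
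- **Information theoretic lower bounds.** For every $\epsilon$ there is a $p>0$ for which the ratio $1-1/e+\epsilon$ requires a list of size $n^{\Omega(k)}$ under a cardinality constraint $k\le\sqrt n$. This holds even after reading all $2^n$ answers.

Our model is incomparable with that of continuous i.i.d. noise, and the two cannot be merged. If the honest answers carry noise with a density, any constant rate of corruption rules out a constant approximation in polynomial time (Claim A.4).

### 1.2 Technical Overview

Let $f:2^N\to\mathbb R_+$ be monotone and submodular, with $|N|=n$. Let $\mathcal M$ be a matroid of rank $r$ given by an independence oracle, and let $\mathtt{OPT}$ be the largest value of an independent set. Arithmetic on oracle answers has unit cost.

**Definition.** *A **$p$-honest oracle** $\tilde f$ is generated as follows. Each $S\subseteq N$ is declared honest independently with probability $p$, and then $\tilde f(S)=f(S)$. An adversary fixes arbitrary real values $\tilde f(S)$ on all other sets. It knows $f$, $\mathcal M$, the honest sets and the algorithm, but not the algorithm's coins.*

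**Theorem 1.** *Fix $p\in(0,1]$ and $\epsilon>0$. There are constants $\eta>0$, $L$ and $r_0$ for which the following holds for all sufficiently large $n$. Suppose that $\mathcal M$ is uniform or that $r\ge\ln n$. Given a $p$-honest oracle, one can compute in randomized polynomial time a list of independent sets that, with probability at least $1-\epsilon$, contains a set $S$ with*
$$f(S)\ge(1-1/e-\epsilon)\,\mathtt{OPT}.$$
*The size of the list can be taken to be:*

- *(a) $n^{O(1)}$, for every $f$;*
- *(b) at most $L$, if $f(\{e\})\le\eta\,\mathtt{OPT}$ for every $e\in N$;*
- *(c) one, if $p>1/2$ and $r\ge r_0$.*

The ratio is optimal for polynomially many queries even when $p=1$ [NW78]. The constants, including the exponent of the running time, are very large, and we do not optimize them.

The proof first takes quantiles of $\tilde f$ over a ball of nearby sets. This gives each set at most $\ell=\lfloor1/p\rfloor$ candidate values, one of which is nearly right. The difficulty is that the right candidate can change position from one set to the next. Guessing it at every greedy step would produce exponentially many solutions.

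Our main tool is a counting argument. Among any $2\ell$ sufficiently long sequences of bundles, at most $\ell$ can appear to grow faster than all the others. Multiplicative weights turns this into a lottery that draws a good bundle with constant probability. A density increment argument then separates good bundles from bad ones, still with constant probability. As a result, greedy needs only $O(\log r)$ lucky events. A second use of the lottery, on entire solutions, reduces this to a constant number.

**Paper organization.** Section 2 constructs the candidate values and Section 3 the lottery. Section 4 simulates greedy. Section 5 proves parts (a) and (c), and Section 6 proves part (b). Lower bounds are in Appendix A and further related work is in Appendix B.

## 2 The Sampled Quantile Approximation

Throughout, $1/\epsilon\ge10$ is an integer. For a monotone submodular $g$, write $g_S(T)=g(S\cup T)-g(S)$. The **increments** of a sequence of sets $B_1,\dots,B_K$ are the numbers $g_{B_1\cup\dots\cup B_{i-1}}(B_i)$. They can only grow when we pass to a subsequence. In particular, if $c_o$ are the increments of an ordering of a set $O$, then
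$$g_\emptyset(O)=c(O)\qquad\text{and}\qquad g_\emptyset(O')\ge c(O')\ \text{ for all }O'\subseteq O. \tag{1}$$
Hence a random subset that contains each element of $O$ with probability $\lambda$ has expected marginal value at least $\lambda g_\emptyset(O)$.

**Lemma 2.1.** *Let $O$ and $D$ be independent sets and let $c:O\to\mathbb R_+$. Let $P$ be a random subset of $D$ containing each element with probability $\lambda$. Let $O'$ be a heaviest subset of $O\setminus P$ for which $O'\cup P$ is independent. Then $\mathbb E\,c(O')\ge(1-\lambda)c(O)$.*

*Proof.* Let $\mathrm{rk}$ be the rank function and let $Q\subseteq O$. We have $\mathrm{rk}_P(Q)=|Q|-|P|+\mathrm{rk}_Q(P)$. By (1),
$$\mathbb E\,\mathrm{rk}_Q(P)\ge\lambda\,\mathrm{rk}_Q(D)\ge\lambda(|D|-|Q|).$$
So $\mathbb E\,\mathrm{rk}_P(Q)\ge(1-\lambda)|Q|$. The matroid greedy algorithm gives $c(O')=\int_0^\infty\mathrm{rk}_P(\{o:c_o>t\})\,dt$, and the claim follows. □

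**Definition.** *An **$(\ell,\sigma)$-list oracle** for $g$ assigns to every set $S$ a fixed list $\mathcal L(S)$ of at most $\ell$ reals, one of which is within $\sigma$ of $g(S)$.*

We build one by smoothing, following [HS17, HS18, BCF+25], with quantiles in place of the mean. Let $B=N$ if $\mathcal M$ is uniform, and let $B$ be a base otherwise. In both cases every $r$-subset of $B$ is a base, and $|B|\ge\max\{r,\ln n\}$.

Order $B$ at random. Let $H$ be the first $\lfloor\epsilon^2r\rfloor$ elements and $Z$ the next $\lfloor\epsilon^2|B|\rfloor$. Let $\mathcal M'$ be obtained by contracting $H$ and deleting $Z$, and put $f'(S)=f(S\cup H)$.

Set $\ell=\lfloor1/p\rfloor$, $t=\binom{|Z|}3$ and $d=\lfloor t/(\ell+1)\rfloor+1$. For $S\subseteq N\setminus(H\cup Z)$, sort the $t$ numbers $\tilde f(S\cup H\cup\mathbf z)$, where $\mathbf z$ ranges over the 3-subsets of $Z$. Let $\mathcal L(S)$ consist of those in positions $d,2d,\dots$. There are at most $\ell$ of them.

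**Lemma 2.2.** *There is a constant $C=C(p,\epsilon)$ such that, for every constant $\Lambda$ and large $n$, both of the following hold with probability at least $1-4\epsilon$:*

1. *$\mathcal M'$ has an independent set $O'$ with $f'(O')\ge(1-\epsilon)\mathtt{OPT}$.*
2. *For every $S$ with $|S|\le\Lambda r$, some entry of $\mathcal L(S)$ is within $C\cdot\mathtt{OPT}/r$ of $f'(S)$.*

*Proof.* Apply Lemma 2.1 to an optimal set with its increments as weights, taking $P=H$ and $D$ the first $r$ elements of the ordering. Each element lies in $Z$ with probability at most $\epsilon^2$. By (1), the optimum of $f'$ over $\mathcal M'$ has expectation at least $(1-2\epsilon^2)\mathtt{OPT}$. It never exceeds $\mathtt{OPT}$, so the first claim fails with probability at most $2\epsilon$.

The expected increments of a random ordering are non-increasing, and its first $|H|+1$ elements are independent. Hence the average of $f_H(z)$ over $z\in Z$ has expectation at most $\mathtt{OPT}/(\epsilon^2r)$. With probability at least $1-\epsilon$ it is at most $\mathtt{OPT}/(\epsilon^3r)$. Fix such $H$ and $Z$.

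Choose $\zeta\in(0,1)$ with $p(1-\zeta)^2>1/(\ell+1)$, and put $C=3/(\zeta\epsilon^3)$ and $\sigma=C\cdot\mathtt{OPT}/r$. By Markov's inequality, at least $(1-\zeta)t$ triples satisfy $f_H(\mathbf z)\le\sigma$. For these triples and every $S$,
$$f(S\cup H\cup\mathbf z)\in[f'(S),f'(S)+\sigma].$$
For fixed $S$, a Chernoff bound shows that at least $d$ of these sets are honest, except with probability $e^{-\Omega(|B|^3)}$. There are $e^{O(r\ln n)}\le e^{O(|B|^2)}$ sets $S$, so with probability $1-o(1)$ this holds for all of them. The answers in the interval then occupy at least $d$ consecutive positions, and one of these is a multiple of $d$. □

Our algorithms query only sets of size $O(r)$, so we may treat $\mathcal L$ as a list oracle. They are also invariant under rescaling of the answers, so we may assume $\mathtt{OPT}=1$.

**Definition.** *An **instance** consists of a matroid of rank at most $r$ and a monotone submodular $g\ge0$, with $g_\emptyset(I)\le1$ for every independent $I$. The function is given by an $(\ell,\sigma)$-list oracle, where $\sigma=C/r$ and $\ell,C$ are constants. A set is **$\eta$-small** if $g_\emptyset(e)\le\eta$ for each of its elements.*

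From now on $\ell$ is an arbitrary constant. Contracting an independent set $A$, and replacing $g$ by $g(A\cup\cdot)$, gives another instance.

## 3 Chains and Panels

Fix an instance, and put $q=2\ell$ and $m=\ell^2$. A **bundle** is a set of elements, a **chain** is a sequence of $m$ bundles, and a **panel** is a collection of $q-1$ chains.

Consider a set $W$ and $q$ chains. For $z\in\{0,\dots,m\}^q$, let $W_z$ be the union of $W$ with the first $z_i$ bundles of chain $i$, for all $i$. A **selection** is a function $\phi$ on this grid with $\phi(z)\in\mathcal L(W_z)$. Its **steps in direction $i$** are the differences $\phi(z+\mathbf e_i)-\phi(z)$.

**Definition.** *Chain $i$ **wins at $W$** against the panel formed by the other chains if, for some selection, every step in direction $i$ is strictly larger than every step in every other direction.*

This can be decided from a constant number of lists. Different chains may win using different selections, but not many can.

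**Lemma 3.1.** *At most $\ell$ of the $q$ chains win. In particular, if the chains are i.i.d., each wins with probability at most $1/2$.*

*Proof.* Suppose $\ell+1$ chains win. For a winner $i$, let $\phi_i$ be its selection, and let $\theta_i$ be the largest step of $\phi_i$ in a direction other than $i$.

Take two winners $i,j$ with $\theta_i\ge\theta_j$. In direction $i$, the steps of $\phi_i$ exceed $\theta_i$ and those of $\phi_j$ are at most $\theta_j$. So $\phi_i-\phi_j$ is strictly increasing in that direction, and it vanishes on at most a $1/(m+1)$ fraction of the grid.

Since $\binom{\ell+1}2<m+1$, there is a point $z$ at which all $\ell+1$ selections differ. This contradicts $|\mathcal L(W_z)|\le\ell$. □

A panel is **$\theta$-weak at $W$** if $g_W(B)\le\theta$ for each of its bundles $B$. Chains that are truly better usually win against it, whatever else the lists contain.

**Lemma 3.2.** *Let $\Delta>4\sigma$, and let $B_1,\dots,B_K$, with $K\ge m$, have increments at least $\theta+2\Delta$. Fix a panel that is $\theta$-weak at $W$. A uniformly random subsequence of length $m$ fails to win against it at $W$ with probability at most*
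$$\frac{m\,(g_\emptyset(W)+qm\theta)}{\Delta K}.$$

*Proof.* Let $W'$ be the union of $W$ and the panel, so that $g_\emptyset(W')\le g_\emptyset(W)+qm\theta$. Let $O=\bigcup_iB_i$. When we replace $g$ by $g_{W'}$, no increment of the sequence grows, and their total decrease is
$$g_\emptyset(O)-g_{W'}(O)\le g_\emptyset(W').$$
So at most $g_\emptyset(W')/\Delta$ increments fall below $\theta+\Delta$. The subsequence avoids these bundles except with the stated probability.

In that case, select at each $z$ an entry within $\sigma$ of $g(W_z)$. By submodularity, the steps in the direction of the subsequence are at least $\theta+\Delta-2\sigma$. All other steps are at most $\theta+2\sigma$. □

An **expert** is an efficiently samplable distribution over chains.

**Lemma 3.3 (Lottery).** *Given $W$ and a nonempty family of polynomially many experts, one can in polynomial time choose $q-1$ random experts and draw one chain independently from each, so that the resulting panel has the following property. For every $\theta$, if some mixture of the experts wins at $W$ with probability at least $0.9$ against each fixed $\theta$-weak panel, then the panel drawn is $\theta$-weak with probability at most $2/3$.*

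*Proof.* Run multiplicative weights on the $E$ experts for $T=\lceil50\ln(2E)\rceil$ rounds. In round $t$, with current distribution $\mu_t$, draw $q-1$ experts independently from $\mu_t$ and one chain from each. These form the panel $\mathbf P_t$. Then draw a fresh chain from every expert $x$. Its gain $u_t(x)$ is $1$ if this chain wins against $\mathbf P_t$, and $0$ otherwise.

Lemma 3.1 gives $\mathbb E\langle\mu_t,u_t\rangle\le1/2$. For every sequence of gains in $[0,1]$, multiplicative weights guarantees [CL06, Theorem 2.2]
$$\sum_tu_t(x)\le\sum_t\langle\mu_t,u_t\rangle+\sqrt{(T/2)\ln E}\qquad\text{for all }x.$$
Output $\mathbf P_t$ for a uniformly random $t$. Every expert, and hence every mixture, wins against this panel with probability at most $0.6$. So the panel is $\theta$-weak with probability at most $0.6/0.9$. □

The lottery does not use $\theta$. Thresholds on values appear only in the analysis.

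## 4 The List Greedy Algorithm

### 4.1 Extracting many good bundles at once

The lottery finds one good bundle with constant probability. We now find many, with a success probability that does not depend on their number.

Fix a constant bundle size $b$, and define
$$\beta=\frac1{3qm},\qquad\kappa=\frac{(\epsilon/2)^m}{16m}.$$
Let $R$ be the least integer with $(1+\kappa)^R\beta/2>1$, and put
$$\omega=\frac{\kappa^R\beta}2,\qquad\gamma_1=\frac\epsilon{60mb},\qquad\gamma_2=\frac{\epsilon\omega\kappa}2,\qquad\delta=\frac{\gamma_1\gamma_2}4.$$
Given $K$, let $K_1=\lfloor\gamma_1K\rfloor$ and $K_2=\lfloor\gamma_2K_1\rfloor$. Choose a constant $K_0$ such that $K\ge K_0$ implies $K_2\ge qm$. Then also $K_2\ge\delta K$.

A bundle is **available** for $W$ if it has $b$ elements, is disjoint from $W$, and its union with $W$ is independent. For a tuple $x$ of $m$ indices, $\mathrm{ch}(x)$ is the chain of the corresponding bundles $B_i$ below, sorted by index.

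**Algorithm 1** EXTRACT

```
Input: an instance, an integer K
W ← ∅
for i = 1, ..., K1:
    if no bundle is available for W: return W
    run the lottery at W, with one expert per chain of available bundles
    B_i ← a uniformly random bundle of the panel;  W ← W ∪ B_i
with probability 1/2: return W
X ← {1, ..., K1}
for t = 1, ..., R:       (indices are i.i.d. uniform in X; if X = ∅, set T_t ← ∅)
    T_t ← the union of K2 bundles with random indices
    P ← a panel of q−1 chains ch(x), each with m random indices
    y ← a tuple of m−1 random indices
    X ← { x ∈ X : ch(x, y) wins against P at T_t }
return T_t for a uniformly random t
```

The algorithm runs in time polynomial in $n$ and $K$, and always returns an independent set.

**Lemma 4.1.** *There is a constant $\pi>0$ with the following property. Let $K\ge K_0$ and $\epsilon\theta>4\sigma$. Suppose there is a sequence of $K$ disjoint bundles of size $b$, with independent union and with increments at least $(1+4\epsilon)\theta$. Then with probability at least $\pi$,* EXTRACT *returns a set $T$ with*
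$$g_\emptyset(T)\ge(1-2\epsilon)\,\theta\cdot\max\{|T|/b,\ \delta K\}.$$

*Proof.* Let $\Delta=\epsilon\theta$.

**First loop.** Consider an iteration that starts with $g_\emptyset(W)<\theta K_1$. By matroid augmentation, at most $|W|\le bK_1\le K/2$ bundles of the assumed sequence are unavailable. Apply Lemma 3.2 to the available ones, with $\theta+2\Delta\le2\theta$ in place of $\theta$. A random subsequence fails against any $(\theta+2\Delta)$-weak panel with probability at most
$$\frac{m(\theta K_1+2qm\theta)}{\epsilon\theta K/2}\le\frac{6m\gamma_1}\epsilon\le0.1.$$
By Lemma 3.3, the panel contains a bundle of marginal value greater than $\theta+2\Delta$ with probability at least $1/3$. So $B_i$ is such a bundle with probability at least $\beta$.

Call an iteration good if this happens, or if it starts with $g_\emptyset(W)\ge\theta K_1$. The expected fraction of good iterations is at least $\beta$, so with probability at least $\beta/2$ the fraction is at least $\beta/2$. Condition on such a run.

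If the final $W$ has $g_\emptyset(W)\ge\theta K_1$, it satisfies the lemma and is returned with probability $1/2$. Otherwise there is a set $\Gamma$ of at least $\beta K_1/2$ indices whose bundles have increments at least $\theta+2\Delta$.

**Second loop.** Write $\Gamma_X=\Gamma\cap X$. Say that a round *succeeds* if its set $T$ has $g_\emptyset(T)\ge(1-2\epsilon)\theta K_2$. Say that it *advances* if it multiplies the density $|\Gamma_X|/|X|$ by at least $1+\kappa$ and keeps at least a $\kappa$ fraction of $\Gamma_X$.

Suppose all earlier rounds advanced. Then $|\Gamma_X|\ge\omega K_1$ and the density is at least $\beta/2$. We claim that the current round succeeds or advances with probability at least a constant $\pi_0>0$.

Let $U=\{x\in X:g_T(B_x)<\theta\}$. If $\mathbb E|U|\le\epsilon|X|$, then by submodularity each bundle drawn for $T$ has increment below $\theta$ with probability at most $\epsilon$. By Markov's inequality the round then succeeds with probability at least $1/2$. If instead $\mathbb E|U|>\epsilon|X|$, then $|U|\ge\epsilon|X|/2$ with probability at least $\epsilon/2$. It therefore suffices to treat a fixed $T$ that does not succeed and has $|U|\ge\epsilon|X|/2$.

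With probability at least $(\epsilon/2)^{qm}$, all indices of the panel lie in $U$. Given this, the panel is $\theta$-weak at $T$, and its chains are i.i.d. with indices uniform in $U^m$. By Lemma 3.1 and Markov's inequality, with conditional probability at least $1/3$, at least a quarter of the tuples in $U^m$ fail to win against it. Fix such a panel. We compare two distributions of tuples.

- A uniform tuple in $X^m$ fails with probability at least $(\epsilon/2)^m/4=4m\kappa$.
- A uniform tuple in $\Gamma_X^m$ either has a repeated index or gives a uniformly random subsequence. By Lemma 3.2 it fails with probability at most
$$\frac{m^2}{|\Gamma_X|}+\frac{m(K_2+qm)}{\epsilon|\Gamma_X|}\le\frac{3m\gamma_2}{\epsilon\omega}\le2m\kappa.$$

Let $A_y=\{x\in X:\mathrm{ch}(x,y)\text{ wins}\}$. Change the coordinates from $X$ to $\Gamma_X$ one at a time. For some $j$, with $y$ uniform in $\Gamma_X^j\times X^{m-1-j}$, we get
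$$\mathbb E_y\left[\frac{|A_y\cap\Gamma_X|}{|\Gamma_X|}-\frac{|A_y|}{|X|}\right]\ge2\kappa.$$
The bracket is at most $1$, so it is at least $\kappa$ with probability at least $\kappa$. For $y$ uniform in $X^{m-1}$, this probability is at least $\kappa(\beta/2)^m$. When the bracket is at least $\kappa$, replacing $X$ by $A_y$ advances. This proves the claim.

A density cannot exceed $1$, so the $R$ rounds cannot all advance. Hence some round succeeds with probability at least $\pi_0^R$. Its set has at most $bK_2$ elements and satisfies the lemma. We may take $\pi=\beta\pi_0^R/(4R)$. □

### 4.2 Simulating greedy

We use decreasing thresholds, as in [BV14]. Put $b=\lceil17C/\epsilon^2\rceil$, and let $\eta\le\epsilon/(bK_0)$ and $r\ge1/\eta$. Let $\tau_j=\eta(1+\epsilon)^{-j}$, and let $J=O(\log r)$ be the first index with $\tau_J\le\epsilon/r$. Put
$$K^{(j)}=\max\{K_0,\ \lceil1/(Jb\tau_j)\rceil\}.$$

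**Algorithm 2** LIST-GREEDY

```
Input: an instance, precision ε
D ← ∅
for j = 1, ..., J:
    while a fair coin shows heads and fewer than 2J/δ calls have been made:
        D ← D ∪ EXTRACT(the instance contracted by D, K^(j))
return D
```

**Lemma 4.2.** LIST-GREEDY *always returns an independent set $D$. With probability at least $r^{-O(1)}$, every $\eta$-small independent set $O$ satisfies*
$$g_D(O)\le g_\emptyset(D)+13\epsilon.$$

*Proof.* Call level $j$ *open* if some sequence of $bK^{(j)}$ elements is independent after contracting $D$ and has increments at least $\tau_j$ with respect to $g_D$. Cutting it into bundles gives the hypothesis of Lemma 4.1 with $\theta=b\tau_j/(1+4\epsilon)$. Indeed $\tau_j\ge\epsilon/(2r)$, so $\epsilon\theta\ge\epsilon^2b/(4r)>4\sigma$.

Call a run *ideal* if the coin shows heads exactly when the level is open, and every call meets the conclusion of Lemma 4.1. Each such call gains at least $\delta/(2J)$. Since $g_\emptyset(D)\le1$, at most $2J/\delta$ calls are needed. So the run is ideal with probability at least $2^{-J}(\pi/2)^{2J/\delta}=r^{-O(1)}$.

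Consider an ideal run, and let $D_j$ be the solution after level $j$. Let $c_o\le\eta$ be the increments of $O$ with respect to $g_D$, for the final $D$, and let $O_j=\{o:c_o\ge\tau_j\}$. Then
$$|O_j|\le|D_j|+bK^{(j)},$$
since otherwise augmentation and submodularity show that level $j$ was still open.

Put $d_j=\tau_{j-1}-\tau_j=\epsilon\tau_j$. Every $o$ satisfies $c_o\le\tau_J+\sum_{j:\,o\in O_j}d_j$. Hence
$$g_D(O)\le r\tau_J+\sum_jd_j|D_j|+\sum_jd_j\,bK^{(j)}.$$
The first term is at most $\epsilon$, and the last is at most $\eta bK_0+\epsilon\le2\epsilon$.

An element added at level $j$ contributes at most $(1+\epsilon)\tau_j$ to the middle term. The call that added it gained at least $\frac{1-2\epsilon}{1+4\epsilon}\tau_j$ per element. So the middle term is at most $(1+10\epsilon)g_\emptyset(D)\le g_\emptyset(D)+10\epsilon$. □

## 5 Approximation Algorithm for Matroids

Continuous greedy [CCPV11] averages many function values, and the list of an average grows exponentially with the number of terms. We therefore use the variant of Buchbinder and Feldman [BF25], which averages only a constant number.

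Let $h=1/\epsilon$. A **split** is a tuple of disjoint sets $A_1,\dots,A_h$ with independent union. We identify it with a set $A$ of pairs (element, color), and write $\bar A$ for the union. Splits are the independent sets of the matroid in which each element has $h$ parallel copies. On all sets of pairs define
$$G(A)=\frac1h\sum_{c=1}^hg(A_c).$$
Taking all combinations of list entries gives an $(\ell^h,\sigma)$-list oracle for $G$, so $G$ defines an instance.

Write $\hat O=O\times[h]$. By monotonicity, for all $A$ and $P$,
$$G_{A\cup P}(\hat O)\ge G_A(\hat O)-G_A(P). \tag{2}$$
Put $\epsilon'=\epsilon^2/(4h+2)$. From here on, $\eta$ is a sufficiently small constant and $r\ge1/\eta$.

**Lemma 5.1.** *Let $A$ be a split, and let $O$ be $\eta$-small and independent after contracting $\bar A$. Run* LIST-GREEDY *with precision $\epsilon'/13$ on $G$ contracted by $A$. With probability $r^{-O(1)}$, its output $D$ satisfies*
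$$(h+1)\,G_A(D)\ge G_A(\hat O)-h\epsilon'.$$
*For $A=\emptyset$ this implies $\sum_cg_\emptyset(D_c)\ge g_\emptyset(O)-2\epsilon$.*

*Proof.* Apply Lemma 4.2 to each set $O\times\{c\}$ and sum over $c$. This gives $G_{A\cup D}(\hat O)\le h(G_A(D)+\epsilon')$. Now use (2). For the last claim, note that $G_\emptyset(\hat O)=g_\emptyset(O)\le1$ and $\sum_cg_\emptyset(D_c)=hG_\emptyset(D)$. □

Let $\lambda=\epsilon^2$. The next algorithm stores the distribution of a random set $Y_i$.

**Algorithm 3** LIST-CONTINUOUS-GREEDY

```
Input: an instance with function g, a procedure that computes splits
Y_0 ← ∅
for i = 1, ..., 1/λ:
    define g^i(S) = E[ g(Y_{i−1} ∪ S) ]
    compute a split A^i for g^i
    Y_i ← Y_{i−1} together with each class A^i_c independently with probability λ
x_e ← Pr[ e ∈ Y_{1/λ} ] for every element e
return the swap rounding of x
```

The set $Y_i$ depends on at most $\epsilon^{-3}$ coins. So $g^i$ is a convex combination of a constant number of values of $g$. It defines an instance with the same $\sigma$ and a larger constant $\ell$. Sets that are $\eta$-small for $g$ are $\eta$-small for $g^i$.

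**Lemma 5.2.** *Let $O$ be independent, and suppose that in every iteration*
$$\sum_cg^i_\emptyset(A^i_c)\ge g^i_\emptyset(O)-4\epsilon. \tag{3}$$
*Then with probability at least $\epsilon$, the output $I$ has $g(I)\ge(1-1/e)g(O)-6\epsilon$.*

*Proof.* Let $a_i=\mathbb E\,g(Y_i)$. A given class is the only one added in iteration $i$ with probability $\lambda(1-\lambda)^{h-1}\ge\lambda(1-\epsilon)$. Also $1\ge g^i_\emptyset(O)\ge g(O)-a_{i-1}$. Therefore
$$a_i-a_{i-1}\ge\lambda\,(g(O)-5\epsilon-a_{i-1}),$$
and so $a_{1/\lambda}\ge(1-1/e)g(O)-5\epsilon$.

The vector $x$ is at most $\lambda\sum_i\mathbf 1_{\bar A^i}$, so it lies in the matroid polytope. Replace the single coin of a class by independent coins of the same bias for its elements. By (1), this does not decrease the expected value. Doing so for every class shows that the multilinear extension of $g$ at $x$ is at least $a_{1/\lambda}$.

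Swap rounding [CVZ10] makes no value queries. It returns an independent set whose expected value is at least the multilinear extension at $x$. Since $g(I)$ lies in an interval of length $1$, it is at least $\mathbb E\,g(I)-\epsilon$ with probability at least $\epsilon$. □

**Proof of Theorem 1(a) and (c).** Take $r_0=\max\{1/\eta,\,2C/\epsilon\}$. If $r<r_0$, part (a) follows by listing all independent sets. Otherwise condition on the event of Lemma 2.2, and fix all oracle answers.

Build $F\subseteq O'$ by repeatedly adding an element whose marginal value under $f'$ exceeds $\eta$. Then $|F|\le1/\eta$, and $O=O'\setminus F$ is $\eta$-small after contracting $F$. The algorithm tries every independent set $F$ of size at most $1/\eta$. For each, it runs Algorithm 3 on the contracted instance, computing the splits by Lemma 5.1 with $A=\emptyset$.

For the right $F$, condition (3) holds in all $1/\lambda$ iterations with probability $r^{-O(1)}$. By Lemma 5.2, with probability $r^{-O(1)}$ the independent set $I\cup F\cup H$ has value at least
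$$(1-1/e)(1-\epsilon)-6\epsilon\ge1-1/e-7\epsilon.$$
Polynomially many repetitions raise this probability to $1-\epsilon$. The overall success probability is at least $1-5\epsilon$, and rescaling $\epsilon$ proves (a).

If $p>1/2$, the lists of Lemma 2.2 have one entry. Return the candidate $I\cup F\cup H$ for which the entry $\mathcal L(I\cup F)$ is largest. This loses at most $2C/r\le\epsilon$, which proves (c). □

## 6 Lists of Constant Size

In this section the entire ground set is $\eta$-small. It remains to achieve (3) with constant probability. We first show how to choose among polynomially many solutions, provided we use only a small random part of the one chosen. Write $D(t)$ for a subset that contains each element of $D$ independently with probability $t$.

**Lemma 6.1.** *For every $\ell$ and $\epsilon$ there is an integer $s$ for which the following holds when $\eta$ is sufficiently small. Let $\mathcal D$ be a nonempty family of polynomially many independent sets, and let $U=\max_{D\in\mathcal D}g_\emptyset(D)$. In polynomial time one can choose $D\in\mathcal D$ that, with probability at least $1/(4q)$, satisfies*
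$$\mathbb E\,g_\emptyset(D(1/s))\ge(U-\epsilon)/s.$$

*Proof.* We may assume $U>\epsilon$. Put
$$s=\lceil500qm^2/\epsilon^2\rceil,\qquad\Delta=\frac\epsilon{10s},\qquad\theta=\frac{U-\epsilon}s+\Delta\le\frac1s.$$
For small $\eta$ we have $\eta\le\Delta$ and $4\sigma\le4C\eta<\Delta$.

For an independent $D$ and $Q=D(t)$, the Efron–Stein inequality and submodularity give
$$\operatorname{Var}g(Q)\le\mathbb E\sum_{e\in Q}g_{Q\setminus e}(e)^2\le\eta\,\mathbb E\,g_\emptyset(Q)\le\eta.$$
So $g(Q)$ is farther than $\Delta$ from its mean with probability at most $\eta/\Delta^2$.

**The experts.** An expert is given by a set $D\in\mathcal D$ and $m$ intervals in $\{1,\dots,sr\}$, each of length at most $r$. It assigns independent uniform labels in $\{1,\dots,sr\}$ to the elements of $D$. Its $i$-th bundle consists of the elements whose label lies in the $i$-th interval. Run the lottery at $\emptyset$, and return the set $D$ of a uniformly random expert of the panel.

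**A winning mixture.** Let $D^*$ attain $U$. Let $\psi(t)$ be the expected marginal value of its elements with label at most $t$. Then $\psi$ increases from $0$ to $U$ in steps of at most $\eta$.

Divide the labels into $s$ blocks of length $r$. Within each block, repeatedly cut off a shortest interval on which $\psi$ grows by at least $\theta+4\Delta$. On each such interval, and on the remainder of each block, $\psi$ grows by at most $\theta+5\Delta=(U-0.4\epsilon)/s$. So the number of intervals is at least
$$\frac U{\theta+5\Delta}-s\ge0.4\,\epsilon s.$$
Keep $K=\lceil0.4\epsilon s\rceil$ of them. Apply the deviation bound to the prefixes ending at their $2K$ endpoints. Except with probability $2K\eta/\Delta^2\le0.05$, the corresponding bundles of $D^*$ have increments at least $\theta+2\Delta$.

In that case Lemma 3.2 shows that a random subsequence fails against any fixed $\theta$-weak panel with probability at most $qm^2\theta/(\Delta K)\le0.05$. Choosing a random subsequence of the intervals is a mixture of experts. By Lemma 3.3, the panel is $\theta$-weak with probability at most $2/3$.

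**The panel.** Call $D$ poor if it violates the inequality in the lemma. Every bundle drawn from a poor set has expected marginal value below $\theta-\Delta$. So if all experts of the panel use poor sets, the panel is $\theta$-weak except with probability $qm\eta/\Delta^2\le1/12$. Hence they all use poor sets with probability at most $3/4$, and the lemma follows. □

**Lemma 6.2.** *There is a polynomial-time algorithm that, with probability at least a positive constant, returns a split $A$ such that*
$$\sum_cg_\emptyset(A_c)\ge g_\emptyset(O)-4\epsilon\qquad\text{for every independent }O.$$

*Proof.* Let $s$ be given by Lemma 6.1 for $G$ and precision $\epsilon'$. Start with $A=\emptyset$, and repeat the following $\lfloor4s(h+3)/\epsilon^2\rfloor+1$ times on $G$ contracted by $A$.

1. Run LIST-GREEDY $r^{O(1)}$ times as in Lemma 5.1, and let $\mathcal D$ be the family of outputs.
2. Choose $D\in\mathcal D$ by Lemma 6.1, with precision $\epsilon'$.
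3. Add $P=D(1/s)$ to $A$.

Let $v(A)$ be the maximum of $G_A(\hat O)$ over sets $O$ that are independent after contracting $\bar A$. Define
$$\Phi(A)=(h+2)\,G_\emptyset(A)+(1-\epsilon)\,v(A)\ \in[0,h+3].$$
Consider an iteration with $v=v(A)\ge\epsilon$, and let $O$ attain $v$. With probability at least $1/2$, some member of $\mathcal D$ satisfies Lemma 5.1 for $O$. So with constant probability the chosen $D$ satisfies
$$(h+1)\,\mathbb E\,G_A(P)\ge\frac{v-(2h+1)\epsilon'}s=\frac{v-\epsilon^2/2}s.$$

Fix such a $D$. Weight the elements of $O$ by their increments under the submodular function $Q\mapsto G_A(\hat Q)$. Lemma 2.1, together with (1) and (2), gives
$$\mathbb E\,v(A\cup P)\ge(1-1/s)\,v-\mathbb E\,G_A(P).$$
Combining the two bounds,
$$\mathbb E\,\Phi(A\cup P)-\Phi(A)\ge\frac{\epsilon v-\epsilon^2/2}s\ge\frac{\epsilon^2}{2s}.$$
Since $\Phi$ is bounded, it grows by at least $\epsilon^2/(4s)$ with constant probability.

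The number of iterations is constant. So with constant probability this growth occurs in every iteration until $v(A)<\epsilon$, and the bound on $\Phi$ forces that point to be reached. At that point $\Phi(A)\ge\Phi(\emptyset)$, so $(h+2)G_\emptyset(A)\ge v(\emptyset)-2\epsilon$. Since $v(\emptyset)\le1$, we get $hG_\emptyset(A)\ge v(\emptyset)-4\epsilon$. Later iterations do not decrease $G$. Finally, $v(\emptyset)=\max_Og_\emptyset(O)$. □

**Proof of Theorem 1(b).** We may assume $\mathtt{OPT}>0$. Then subadditivity and the hypothesis give $r\ge1/\eta$. Condition on the event of Lemma 2.2, and run Algorithm 3 on $f'$ and $\mathcal M'$, computing the splits by Lemma 6.2.

By Lemma 5.2, $f(I\cup H)\ge1-1/e-7\epsilon$ with probability at least a constant $\pi_1(p,\epsilon)>0$. Output the results of $L=\lceil\pi_1^{-1}\ln(1/\epsilon)\rceil$ independent runs, and rescale $\epsilon$.

The constants are chosen in the following order. The values $p$ and $\epsilon$ determine $C$ and the list sizes of $g^i$ and $G$. These determine $q$, $m$, $b$, $K_0$ and $s$. The constant $\eta$ is chosen last. □

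## A Information Theoretic Lower Bounds

All bounds in this appendix are for a cardinality constraint $k$ and success probability at least $1/2$. Claims A.2 and A.3 allow unlimited queries and computation.

**Claim A.1.** *Suppose a family of functions takes at most $1/p$ distinct values at every set. Then the adversary can give the oracle the same distribution for all members of the family.*

*Proof.* The case $p=1$ is trivial. Suppose the family takes $t$ values at $S$. If $S$ is not honest, answer with the true value with probability $(1/t-p)/(1-p)$, and with each other value with probability $1/(t(1-p))$. The answers are then independent across sets and uniform on the possible values. □

**Claim A.2.** *Let $p\le1/2$, $d=\lfloor1/p\rfloor-1$ and $k\ge d$. An $\alpha$-approximation requires a list of size at least $2^{-d-1}(n/k)^{\lceil\alpha d\rceil}$. If $n\ge k/p$, any ratio above $1/2$ requires a list of size at least $\lfloor1/p\rfloor/2$, even when every element has value at most $\mathtt{OPT}/k$.*

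*Proof.* Let $f(S)=|S\cap O|$ for a random $d$-set $O$. These functions take at most $d+1$ values, so by Claim A.1 the output is independent of $O$. A fixed feasible set is an $\alpha$-approximation with probability at most $2^d(k/n)^{\lceil\alpha d\rceil}$.

For the second statement, choose $O$ at random from $\lfloor1/p\rfloor$ disjoint $k$-sets. Claim A.1 applies again, and a feasible set has ratio above $1/2$ for at most one choice of $O$. □

In the first family each element has value at most $\mathtt{OPT}/d$. So the constant $\eta$ in Theorem 1(b) must tend to zero with $p$.

**Claim A.3.** *For every $\epsilon\in(0,1/e)$ there is a $p>0$ such that, for large $n$ and $k\le\sqrt n$, a $(1-1/e+\epsilon)$-approximation requires a list of size $n^{\Omega(k)}$.*

*Proof.* We use hidden-set functions in the style of [NW78]. Let $\varphi(x)=e^{-x}$ for $x\le\epsilon$, and $\varphi(x)=e^{-\epsilon}(1-x+\epsilon)$ for $\epsilon\le x\le1$. This function is positive, decreasing, convex and at most $e^{-x}$. Hence, for a $k$-set $O$,
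$$f_O(S)=\min\Big\{1-\epsilon,\ 1-e^{-|S\setminus O|/k}\,\varphi\big(|S\cap O|/k\big)\Big\}$$
is monotone and submodular, with $f_O(O)=1-\epsilon$.

Call $O$ *heavy* for $S$ if $|S\cap O|>\epsilon k$. If $O$ is not heavy, or if $|S|\ge k\ln(1/\epsilon)$, then $f_O(S)=\min\{1-\epsilon,\,1-e^{-|S|/k}\}$.

Put $t=\lceil2\ln(1/\epsilon)/\epsilon\rceil$ and $\gamma=\epsilon/t$. A random $k$-set meets a fixed one in more than $\gamma k$ elements with probability at most $2^kn^{-\gamma k/2}$. Choosing sets greedily, we obtain a family $\mathcal O$ of $n^{\Omega(k)}$ sets of size $k$ whose pairwise intersections are at most $\gamma k$.

If $t$ members of $\mathcal O$ are heavy for $S$, then
$$|S|>t\epsilon k-t^2\gamma k/2\ge k\ln(1/\epsilon).$$
So the functions $f_O$ with $O\in\mathcal O$ take at most $t$ values at every set. For $p=1/t$, Claim A.1 hides a uniformly random $O\in\mathcal O$ completely.

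A feasible set has fewer than $t$ heavy members. For every other $O$, its ratio is at most $(1-1/e)/(1-\epsilon)<1-1/e+\epsilon$. The list therefore needs at least $|\mathcal O|/(2t)$ sets. □

The proof of Theorem 1 also allows the honest answers to be off by $O(\mathtt{OPT}/r)$, since this only changes $C$ in Lemma 2.2. They cannot carry continuous noise of constant size.

**Claim A.4.** *Fix $p<1$. Suppose honest sets return $\xi_Sf(S)$, where the $\xi_S$ are i.i.d. from a fixed distribution with a density. Then no algorithm with polynomially many queries and a list of polynomial size achieves a constant approximation.*

*Proof.* Suppose the algorithm queries and outputs at most $n^c$ sets in total, where $c$ is an integer. Fix a small $\epsilon>0$. Let $k=\lfloor n^{1/3}\rfloor$, let $O$ be a random $k$-set, and put
$$f(S)=\min\{k,\ \epsilon k+\epsilon|S|+|S\cap O|\}.$$
For $0\le j\le3c$, let $\rho_j$ be the density of $\xi\cdot\min\{k,\epsilon k+\epsilon|S|+j\}$. These scale factors differ by ratios $1+o(1)$, uniformly in $S$, and dilation is continuous in $L^1$. So $\int\max_j\rho_j\le1/p$ for large $n$.

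The normalized maximum $\nu_{|S|}$ therefore dominates $p\rho_j$ for every $j$. The adversary can make the answer at $S$ have density $\nu_{|S|}$ whenever $|S\cap O|\le3c$ or $|S|\ge k/\epsilon$.

Run the algorithm on independent answers with densities $\nu_{|S|}$, which do not depend on $O$. A set of size below $k/\epsilon$ meets $O$ in more than $3c$ elements with probability $O(n^{-(3c+1)/3})$. So with probability $1-o(1)$, no query or output of this size does. On this event the run can be coupled to agree with the true run, and every output has value at most $2\epsilon k+3c$. Since $\mathtt{OPT}=k$ and $\epsilon$ is arbitrary, the claim follows. □

## B More related work

**Noisy submodular maximization.** The closest works are [HS17, HS18, HWYZ22, BCF+25]. Bundles and balls of nearby sets come from [HS18], and the idea of drawing the smoothing set from a base comes from [BCF+25]. Huang et al. [HWYZ22] argue that the matroid algorithm of [HS18] does not achieve its stated guarantee. They obtain $(1-1/e)/2-\epsilon$ for matroids of rank above a constant, and we use neither result. These works average oracle answers, so a single unbounded corruption can ruin an estimate. The ratio $1-1/e$ was recently obtained for matroids from comparisons alone [Cmp27], a model in which the feedback is weak but correct.

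**List decoding.** Recovering a function from a minority of correct values is classical for linear functions [GL89] and for polynomials [ALRS98]. Those results rely on the fact that distinct functions in the class disagree on many inputs. Distinct submodular functions can agree almost everywhere. Lemma 3.1 applies the familiar counting argument on a small grid, where two explanations that favor different chains must disagree at most points.

**Other techniques.** The lottery is related to maximal lotteries [Fis84] and to stable lotteries over committees [CJMW20]. Filtering candidates in the context of a random sample is used in [BS18], with exact values. The splits and the constant-support continuous greedy of Section 5 are from [BF25].
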